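# EXACT MINIMAX $L_1$-RISK IN ESTIMATING A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on the line and let $0\le i<m$ be integers. Let $R_n$ be the minimax $L_1$-risk of estimating $f^{(i)}$ from $n$ observations, all $L_1$-valued estimators being allowed. We prove that $n^{(m-i)/(2m+1)}R_n$ converges, and give a variational formula for the limit, for two families of classes. The first consists of the densities vanishing outside $[0,1]$ with $\|f^{(m)}\|_p\le C$, $1\le p\le\infty$. The second consists of the densities on the whole line with $\|f^{(m)}\|_1\le C$ and $\int\sqrt f\le L$. In both cases we assume that some density satisfies the inequalities strictly. For each $i$, one estimator, which uses none of $m,p,L,C$, attains all these limits. On the first family with $p=1$, $i=0$, the usual kernel estimators with nonrandom bandwidths miss the limit by a factor bounded away from one.

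**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbf R$, and let $0\le i<m$ be integers. For a class $\mathscr F$ of densities put

$$R_n(\mathscr F)=\inf_{\hat g}\sup_{f\in\mathscr F}\mathrm E\|\hat g-f^{(i)}\|_1,\tag{1}$$

where $\hat g$ ranges over all estimators with values in $L_1$. We write

$$\gamma=\gamma(m)=\frac{m-i}{2m+1},\qquad \alpha=1-2\gamma .$$

In [2] and [7], $n^{-m/(2m+1)}$ was shown to be the optimal $L_1$-rate for densities with $m$ derivatives, and

$$D_m(f)=\|f^{(m)}\|_1^{1/(2m+1)}\Big(\int\sqrt f\Big)^{2m/(2m+1)}\tag{2}$$

emerged as the measure of difficulty of $f$. The constants in the upper and lower bounds do not agree. In [12], Gajek obtained the rate $n^{-\gamma}$ for a density and its derivatives with minimum $L_1$-penalized distance estimators. The smoothing parameter which optimizes his bound depends on unknown characteristics of $f$.

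For the $L_2$-loss much more is known. The exact asymptotic minimax risk was found in [19] and [11]. It is attained by linear estimators and, by [10], without knowledge of the class. Exact results also exist for the sup norm [16], for analytic functions [13], and for classes defined by sequences of coefficients [9], [21]. We know of no such result for (1) under a bound on $f^{(m)}$.

Here we determine the exact asymptotics of (1) and show that not knowing the class costs nothing, even in the constant. The results are stated in Section 2. In Section 3 we compare them with the kernel and minimum distance methods, and list their limitations. The Appendix contains the proofs.

**2. The exact risk and an estimator which attains it.** Derivatives are taken in the sense of distributions on $\mathbf R$. If $p=1$, then $f^{(m)}$ may be a measure, and $\|f^{(m)}\|_1$ is its total variation. We consider the following classes:

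- $\mathscr W_{m,p}(C)$: the densities vanishing outside $[0,1]$ with $\|f^{(m)}\|_p\le C$;
- $\mathscr P_m(L,C)$: the nonnegative functions with $\int\sqrt f\le L$ and $\|f^{(m)}\|_1\le C$;
- $\mathscr B_m(L,C)$: the densities in $\mathscr P_m(L,C)$.

Note that $\mathscr W_{m,p}(C)\subset\mathscr B_m(1,C)$. By Lemma 3.1 of [12], $\mathscr B_m(L,C)$ contains the densities of the class $\mathscr F(L,C)$ studied there.

Our main tool says that the best of several candidates can be found with an error negligible relative to the minimax risk.

**THEOREM 2.1.** *Fix integers $\bar m>i$ and $J\ge1$, and positive $L,C,\varepsilon$. There are $n_0$ and a rule which, given $g_1,\dots,g_J\in L_1$ and a sample of size $n\ge n_0$, selects an index $\hat\jmath$ such that*

$$\mathrm E\|g_{\hat\jmath}-f^{(i)}\|_1\le\min_j\|g_j-f^{(i)}\|_1+\varepsilon n^{-\gamma(m)}\tag{3}$$

*for every $m$ with $i<m\le\bar m$ and every $f\in\mathscr B_m(L,C)$. The number $n_0$ does not depend on the $g_j$.*

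The limits are expressed through a Gaussian problem. Let $|\theta|<c$. Observe $dY=v\,dx+n^{-1/2}dW$ on $(0,1)$, where $W$ is a Wiener process, $n>0$ is real, and

$$v\in C_c^\infty(0,1),\qquad \|\theta+v^{(m)}\|_{L_p(0,1)}\le c.\tag{4}$$

Let $\rho_n(\theta,c)$ be $n^\gamma$ times the minimax $L_1$-risk of estimating $v^{(i)}$. Put $\psi(\theta,c)=\sup_n\rho_n(\theta,c)$, and $\psi(\theta,|\theta|)=0$. The function $\psi$ depends only on $m,i,p$.

By a *profile* we mean a pair $(f,c)$ of compactly supported functions such that $f\ge0$ is infinitely differentiable, $c$ is continuous, and $c\ge|f^{(m)}|$. Define

$$\Phi(f,c)=\int f(x)^\gamma\,\psi\big(f^{(m)}(x),c(x)\big)\,dx.\tag{5}$$

One may think of $f$ as the visible shape of a density, and of $c$ as the local size of its $m$-th derivative once fine oscillations are included.

Let $C_{m,p}$ be the infimum of $\|f^{(m)}\|_p$ over the densities vanishing outside $[0,1]$.

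**THEOREM 2.2.** *Let $1\le p\le\infty$ and $C>C_{m,p}$. Then*

$$\lim_{n\to\infty}n^\gamma R_n(\mathscr W_{m,p}(C))=\sup\Phi(f,c)\in(0,\infty),\tag{6}$$

*the supremum being over the profiles in which $f$ is a density vanishing outside $[0,1]$ and $\|c\|_p<C$.*

On the whole line a second term appears, produced by many small bumps of negligible total mass. For a class $\mathscr F$ of nonnegative integrable functions, let $r_n(\mathscr F)$ be $n^\gamma$ times the minimax $L_1$-risk of estimating $f^{(i)}$ from a Poisson process of intensity $nf$. Put

$$\kappa^*=\sup_{n>0}r_n(\mathscr P_m(1,1)).\tag{7}$$

This is a finite positive number depending only on $m$ and $i$. Let $d_m$ be the infimum of $D_m(f)$ over all densities.

**THEOREM 2.3.** *Let $p=1$ and $D=C^{1/(2m+1)}L^{2m/(2m+1)}>d_m$. Then $n^\gamma R_n(\mathscr B_m(L,C))$ converges to*

$$\kappa(L,C)=\sup\Big\{\Phi(f,c)+\kappa^*\Big(C-\int c\Big)^{\alpha}\Big(L-\int\sqrt f\Big)^{1-\alpha}\Big\},\tag{8}$$

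*the supremum being over the profiles in which $f$ is a density, $\int c<C$ and $\int\sqrt f<L$.*

**COROLLARY 2.4.** *Under the assumptions of Theorem 2.3,*

$$(1-d_m/D)\,\kappa^*C^\alpha L^{1-\alpha}\le\kappa(L,C)\le\kappa^*C^\alpha L^{1-\alpha}.$$

For $i=0$ we have $C^\alpha L^{1-\alpha}=D$. Thus $\kappa^*$ is the best constant in the classical asymptotic bound $\mathrm{const}\cdot Dn^{-m/(2m+1)}$ over these classes.

**THEOREM 2.5.** *For every $i\ge0$ there is one sequence of estimators $\hat g_n$ such that*

$$\sup_{f\in\mathscr F}\mathrm E\|\hat g_n-f^{(i)}\|_1=(1+o(1))R_n(\mathscr F)$$

*for every $m>i$ and every class $\mathscr F$ satisfying the assumptions of Theorem 2.2 or Theorem 2.3.*

**3. Some comments.** The exact $L_2$-risk is attained by linear smoothing. In $L_1$ the kernel method falls short. Call $k$ a *kernel of order $m$* if it is bounded and compactly supported, $\int k=1$, and $\int x^jk(x)dx=0$ for $0<j<m$.

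**PROPOSITION 3.1.** *Let $i=0$. There is $\lambda_m>1$ with the following property. If $C>C_{m,1}$, and $f_n$ is the kernel estimator with a fixed kernel of order $m$ and nonrandom bandwidths $h\to0$, $nh\to\infty$, then*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr W_{m,1}(C)}\mathrm E\|f_n-f\|_1\Big/R_n(\mathscr W_{m,1}(C))\ \ge\ \lambda_m .$$

The minimum distance selection of Yatracos [20], developed in [8], gives an inequality like (3) with the factor 3 before the minimum. For arbitrary $f$, no rule which returns one of the candidates can lower this factor [1]. Theorem 2.1 reduces it to 1 under the very assumptions which determine the rate. Factors equal or close to 1 were obtained in [14] and [6] for the bandwidth of a kernel estimator, under regularity conditions. In Theorem 2.1 the candidates are arbitrary. For instance, they may be the estimators of [12] with finitely many values of the smoothing parameter, computed from all but a small fraction of the sample.

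Several ideas in the proofs are borrowed. Estimating an $L_1$-norm by approximating the absolute value is due to Lepski, Nemirovski and Spokoiny [17]; see also [4] and [15]. Turning Poisson counts into normal variables by adding uniform noise is used in [3]. Product priors are classical in lower bounds [2], [9], and localization by cut-off functions is standard in the calculus of variations [5].

The constants are characterized by variational problems; we have no closed form for them. The estimator of Theorem 2.5 is built from nearly minimax rules for auxiliary problems, and we make no claim about computing it. For $i=0$ it can be taken nonnegative, but it need not integrate to one. The estimators for different $i$ are constructed separately.

## APPENDIX

The letter $K$ denotes constants which may depend on $m,i,p$ and on the class considered, but not on $n$, $f$ or the small parameters $\varepsilon,\eta$. Constants $K'$ may also depend on these parameters and on the order of a moment.

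We work mostly in the Poisson model and write $\bar r(\mathscr F)=\limsup_n r_n(\mathscr F)$. A Poisson process can be split into independent parts by thinning. Randomized estimators are allowed, since the loss is convex.

**Preliminary bounds.** If $f\ge0$ and $I$ is an interval of length $b$, then

$$\sup_If\le K\Big\{\Big(b^{-1}\int_I\sqrt f\Big)^2+b^{m-1}\int_I|f^{(m)}|\Big\}.\tag{9}$$

Indeed, $f$ differs from a polynomial $Q$ of degree less than $m$ by at most $b^{m-1}\int_I|f^{(m)}|$. Moreover, $\sup_I|Q|\le K(b^{-1}\int_I|Q|^{1/2})^2$ by homogeneity and compactness.

Summing (9) over unit intervals bounds $\int f$ on $\mathscr P_m(L,C)$. By interpolation, $\|f^{(j)}\|_1$ for $j\le m$ and $\|f^{(j)}\|_\infty$ for $j<m$ are bounded there too. In particular, $\mathscr P_m(L,C)\subset\mathscr P_j(L,C')$ for $1\le j\le m$ and some $C'$.

Fix a kernel $k\in C_c^\infty(0,1)$ of order $m$, and put

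$$T(x)=\frac1{nb^{i+1}}\sum_j k^{(i)}\Big(\frac{x-X_j}{b}\Big),\qquad s=\frac{\|k^{(i)}\|_\infty}{nb^{i+1}},\qquad \mu(x)=n\int_{x-b}^xf .$$

For $f\in\mathscr P_m(L,C)$, Taylor's formula and the first two moments of a Poisson sum give

$$\|\mathrm ET-f^{(i)}\|_1\le Kb^{m-i},\qquad \mathrm E|T-\mathrm ET|\le2s\min(\mu,\sqrt\mu).\tag{10}$$

By (9), $\mu\le\mu_1+\mu_2$ with $\int\sqrt{\mu_1}\le K\sqrt{nb}$ and $\int\mu_2\le Knb^{m+1}$. Since $\min(\mu,\varepsilon\sqrt\mu)\le\varepsilon\sqrt{\mu_1}+\mu_2$, we obtain

$$s\int\min(\mu,\varepsilon\sqrt\mu)\le Kb^{-i}\big\{\varepsilon(nb)^{-1/2}+b^m\big\}.\tag{11}$$

Taking $\varepsilon=1$ and $b=n^{-1/(2m+1)}$ shows that $\kappa^*<\infty$. Any two distinct nonsingular hypotheses show that $\kappa^*>0$.

**LEMMA A.1.** *Let $0<\varepsilon<1$, $b>0$, $n\ge2$ and $g\in L_1$. In the Poisson model there is a statistic $\hat d(g)$ such that, for $f\in\mathscr P_m(L,C)$ and $q\ge2$,*

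$$\big|\mathrm E\hat d(g)-\|g-f^{(i)}\|_1\big|\le Kb^{-i}\big\{\varepsilon(nb)^{-1/2}+b^m\big\},$$

$$\big(\mathrm E|\hat d(g)-\mathrm E\hat d(g)|^q\big)^{1/q}\le K'b^{-i}n^{-1/2}.$$

*The constants do not depend on $g$ or $b$.*

**Proof.** Put $\lambda=1/64$. We use Bernstein's theorem on weighted approximation (see [18]): every bounded continuous function on $\mathbf R$ is a limit of polynomials in the norm $\sup_z e^{-\lambda|z|}|\cdot|$.

Let $\phi_a(z)=|z+a|-|a|$. Let $\omega$ be a continuous function with values in $[0,1]$ which vanishes near 0 and equals 1 for $|z|\ge\varepsilon^2$. The functions $\omega(z)\phi_a(z)/z$, $a\in\mathbf R$, are bounded by 1 and equicontinuous. Hence they are relatively compact in the weighted norm. So there are polynomials $P_a$, chosen measurably from a finite set depending on $\varepsilon$, with $P_a(0)=0$ and

$$|\phi_a(z)-P_a(z)|\le\min(|z|,\varepsilon^2)+\varepsilon|z|e^{\lambda|z|}.\tag{12}$$

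Let $r\ge1$ bound their degrees.

After renaming $n$, we may assume that the intensity is $2nf$. Split the process into a pilot part of intensity $nf$ and $r$ parts of intensity $nf/r$. Let $T_0,T_1,\dots,T_r$ be the corresponding kernel estimators. They have a common mean $t(x)$. Let $N(x)$ be the number of pilot points in $[x-b,x]$, and put

$$\tau=s\sqrt{N+1},\qquad a=\frac{T_0-g}\tau,\qquad z=\frac{t-T_0}\tau,\qquad z_l=\frac{T_l-T_0}\tau .$$

Then $|t-g|=|T_0-g|+\tau\phi_a(z)$. Form $\hat P_a$ from $P_a(z)$ by replacing each power $z^j$ by $z_1\cdots z_j$. Given the pilot, $\hat P_a$ has mean $P_a(z)$. Define

$$\hat d(g)=\int\big(|T_0-g|+\tau\hat P_a\big)=\|t-g\|_1+\int V,\qquad V=\tau\big(\hat P_a-\phi_a(z)\big).$$

First, $\mathrm Ee^{4\lambda|z|}\le K$. To see this, note that $\xi=(t-T_0)/s$ satisfies $|\xi|\le N+\mu$ and $\mathrm Ee^{u\xi}\le e^{\mu u^2}$ for $|u|\le1$. If $N\ge\mu/2$, then $|z|\le\sqrt2|\xi|/\sqrt{\mu+1}$. The opposite event has probability at most $e^{-\mu/8}$, and on it $|z|\le2\mu$.

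If $\mu\ge1$, then (12) and the Cauchy inequality give $|\mathrm EV|\le K\varepsilon s\sqrt\mu$. Let $\mu<1$. On $\{N=0\}$ we have $\tau=s$ and $|z|\le\mu$. On $\{N\ge1\}$ we have $\tau|\phi_a(z)-P_a(z)|\le K\varepsilon se^N$, and $\mathrm E[e^N;N\ge1]\le K\mu$. Hence $|\mathrm EV|\le Ks\{\min(\mu,\varepsilon^2)+\varepsilon\mu\}$. In both cases

$$|\mathrm EV|\le Ks\min(\mu,\varepsilon\sqrt\mu),$$

and the first assertion follows from (10) and (11).

Next, $|V|\le K'\tau Z(1+Z)^r$, where $Z=\max(|z|,|z_1|,\dots,|z_r|)$. If $\mu\ge1$, every moment of $Z$ is at most $K'$. This is because $z_l=z+(T_l-t)/\tau$, while $(T_l-t)/(s\sqrt\mu)$ and $\mu/(N+1)$ have bounded moments. If $\mu<1$, then $|V|\le s\mu$ when $[x-b,x]$ contains no point of any part. Otherwise $|V|/s$ is bounded by a polynomial in the number of such points. Therefore

$$\mathrm E|V|^q\le K's^q(\mu+\mu^{q/2}),\qquad \mathrm E|V|\le K's\mu .$$

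In particular, $\hat d(g)$ is well defined.

Put $V_j=\int_{jb}^{(j+1)b}V$ and $\nu_j=n\int_{(j-1)b}^{(j+1)b}f$. Then $\mathrm E|V_j|^q\le K'(sb)^q(\nu_j+\nu_j^{q/2})$ and $\sum\nu_j\le Kn$. The $V_j$ with even $j$ are independent, and so are those with odd $j$. By Rosenthal's inequality, the $q$-th absolute central moment of $\sum V_j$ is at most

$$K'\Big\{\sum\mathrm E|V_j|^q+\Big(\sum\mathrm EV_j^2\Big)^{q/2}\Big\}\le K'(sb)^qn^{q/2}.$$

This is the second assertion. ∎

**Proof of Theorem 2.1.** We first prove (3) in the Poisson model, for all $f\in\mathscr P_m(L,C)$. Choose $C'$ such that $\mathscr P_m(L,C)\subset\mathscr P_l(L,C')$ whenever $i<l\le m\le\bar m$. Put $t_l=\varepsilon n^{-\gamma(l)}/5$.

For each $l$ apply Lemma A.1, with $l$ in place of $m$ and $b=\eta n^{-1/(2l+1)}$. Choosing first $\eta$ and then the parameter of that lemma small, we get a statistic $\hat d_l$ whose bias on $\mathscr P_l(L,C')$ is at most $t_l/2$. Its centred $q$-norm is at most $K't_ln^{-1/(4l+2)}$. Let

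$$e_l=\max_j\big|\hat d_l(g_j)-\|g_j-f^{(i)}\|_1\big| .$$

With $q$ large we obtain $\mathrm E[e_l;\,e_l>t_l]=O(1/n)$, uniformly on $\mathscr P_l(L,C')$.

Now eliminate candidates in rounds $l=i+1,\dots,\bar m$. In round $l$ keep those whose $\hat d_l$ is within $2t_l$ of the smallest value among the candidates still present. Finally select any survivor.

Let $f\in\mathscr P_m(L,C)$. Let $l$ be the first round not exceeding $m$ with $e_l>t_l$, or $l=m$ if there is none. The best candidate is present at the start of round $l$. So the loss of every survivor of that round exceeds the minimum by at most $2t_l+2e_l$. The excess loss is therefore at most

$$4t_m+4\sum_{l\le m}e_l\mathbf 1\{e_l>t_l\},$$

which gives (3) for large $n$.

Given a sample of size $n$, use its first $N$ members, where $N$ is Poisson with mean $n/2$. If $N>n$, select the candidate of smallest norm. This event has exponentially small probability, and on it the excess loss is at most $2\|f^{(i)}\|_1$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

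Let $\mathscr F\subset\mathscr P_m(L,C)$, and let $\hat g_{n,1},\dots,\hat g_{n,J}$ be estimators, with $J$ fixed. Reserving an arbitrarily small fraction of the process for selection, we get

$$\bar r(\mathscr F)\le\limsup_n\,n^\gamma\sup_{f\in\mathscr F}\mathrm E\min_j\|\hat g_{n,j}-f^{(i)}\|_1.\tag{13}$$

In particular, *$\bar r$ of a finite union of such classes is the largest of their values of $\bar r$.*

**Finite priors and rescaling.** In the problems (4) and (7), the minimax risk is the supremum of the Bayes risks of finitely supported priors. Indeed, both models are dominated by a $\sigma$-finite measure $\nu$, and the estimated functions are uniformly bounded. Estimators truncated at that bound form a weak* compact convex subset of $L_\infty(\nu\otimes dx)$, on which every risk is convex and lower semicontinuous. So the minimax risk is the supremum of the minimax risks of finite subclasses. For these, the minimax theorem for finite parameter sets applies.

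Let $\|\cdot\|_{p,I}$ be the $L_p$-norm for the uniform probability on an interval $I$ of length $\delta$. Suppose that $v\in C_c^\infty(I)$, with $\|\theta+v^{(m)}\|_{p,I}\le c$, is observed in the noise $(a/n)^{1/2}dW$. The substitution $v(x)=\delta^mv_1((x-\inf I)/\delta)$ shows that the minimax risk equals

$$\delta(a/n)^\gamma\rho_{n'}(\theta,c),\qquad n'=n\delta^{2m+1}/a.\tag{14}$$

Likewise, $f\mapsto\lambda f(\cdot/t)$ maps $\mathscr P_m(1,1)$ onto $\mathscr P_m(L,C)$, where $L=t\sqrt\lambda$ and $C=\lambda t^{1-m}$. This gives

$$r_n(\mathscr P_m(L,C))=C^\alpha L^{1-\alpha}r_{n'}(\mathscr P_m(1,1)),\qquad n'=n(CL^{2m})^{1/(m+1)}.\tag{15}$$

Bayes risks transform in the same way.

**LEMMA A.2.** *On $\{|\theta|<c\}$ the function $\psi$ is continuous and homogeneous of degree $\alpha$, with $0<\psi\le Kc^\alpha$ and $\psi=\lim_{n\to\infty}\rho_n$. Moreover, $\psi(\theta,c)\le\psi(\theta',c')$ whenever $c'\ge c+|\theta-\theta'|$.*

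**Proof.** The last statement follows from the inclusion of the classes (4). Homogeneity follows from $\rho_n(t\theta,tc)=t^\alpha\rho_{nt^2}(\theta,c)$. For $(\theta',c')$ near $(\theta,c)$, these two facts place $\psi(\theta',c')$ between $(1-\eta)^\alpha\psi(\theta,c)$ and $(1+\eta)^\alpha\psi(\theta,c)$. This proves continuity.

Two distinct hypotheses give $\psi>0$. For $c=1$ we have $\|v^{(m)}\|_1\le2$. Extend $Y$ beyond $(0,1)$ by pure noise; then the kernel estimator with bandwidth $n^{-1/(2m+1)}$ gives $\rho_n\le K$.

Finally, fix $n_0$ and a nearly least favourable finite prior for $n_0$. Place independent rescaled copies of it on $\lfloor1/\delta\rfloor$ intervals of length $\delta=(n_0/n)^{1/(2m+1)}$. The Bayes risks add, so (14) gives $\liminf\rho_n\ge\rho_{n_0}$. ∎

We shall use two operations on profiles. Rescaling gives

$$\Phi\big(\lambda f(\cdot/t),\lambda t^{-m}c(\cdot/t)\big)=\lambda^{1-\gamma}t^{1-m\alpha}\Phi(f,c).\tag{16}$$

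Mixing with a nonnegative $g\in C_c^\infty$ gives, by Lemma A.2,

$$\Phi\big((1-t)f+tg,\ (1-t)c+t|g^{(m)}|\big)\ge(1-t)\Phi(f,c),\qquad 0<t<1.\tag{17}$$

**LEMMA A.3.** *Let $\mathscr G$ be a nonempty class of nonnegative functions which vanish outside a compact interval $S$ and satisfy $\|f^{(m)}\|_p\le C$. For every $\eta>0$ there are $f\in\mathscr G$ and a profile $(f_1,c)$, supported within distance $\eta$ of $S$, such that*

$$\|f_1-f\|_1\le\eta,\qquad\|c\|_p\le C+\eta,\qquad\bar r(\mathscr G)\le\Phi(f_1,c)+\eta .$$

**Proof.** Let $\varepsilon$ be small, and write $o_\varepsilon$ for quantities tending to zero with $\varepsilon$. Take $\chi\in C_c^\infty(0,1)$, $0\le\chi\le1$, equal to 1 on an interval of length $1-\varepsilon^p$ (of length $1-\varepsilon$ if $p=\infty$). For an interval $I$ of length $\delta$, let $\chi_I$ and $I^\circ$ be the affine copies of $\chi$ and of that interval. Choose $\varepsilon'\le\varepsilon$ so small that, by the Leibniz formula,

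$$\max_{j<m}\delta^{j-m}\|g^{(j)}\|_{p,I}<\varepsilon'\tag{18}$$

implies $\|(\chi_Ig)^{(m)}-\chi_Ig^{(m)}\|_{p,I}\le\varepsilon$.

*Step 1: reduction to a small class.* The set of all nonnegative functions vanishing outside $S$ with $\|f^{(m)}\|_p\le C$ is compact in the norm $\sum_{j<m}\|f^{(j)}\|_p$. Let $f_0$ belong to it. Divide $S$ into equal blocks $I$ of length $\delta\le\varepsilon^2$, and let $\theta_I$ be the mean of $f_0^{(m)}$ over $I$. Then $\|\sum\theta_I\mathbf 1_I\|_p\le C$.

Let $Q_I$ be the polynomial with $Q_I^{(m)}=\theta_I$ whose lower derivatives agree with those of $f_0$ at the left end of $I$. For $g=f_0-Q_I$, the left side of (18) is at most $\|f_0^{(m)}-\theta_I\|_{1,I}$. By Lebesgue's differentiation theorem for measures, if $\delta$ is small enough, (18) holds on all blocks except some of total length at most $\varepsilon$. Discard those blocks. On the others, (18) holds for $g=f-Q_I$ and all $f$ near $f_0$. By compactness and (13), we may assume that the same blocks and polynomials serve all of $\mathscr G$.

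For $f\in\mathscr G$, let $a_I$ be $\sup_If$ rounded up to a multiple of $\varepsilon$. If $p<\infty$, let $c_I$ be

$$\|\chi_If^{(m)}\|_{p,I}+\varepsilon|\theta_I|+2\varepsilon$$

rounded up in the same way. If $p=\infty$, let $c_I=C+2\varepsilon$. Record also on which blocks the oscillation of $f$ exceeds $\varepsilon$. There are finitely many possibilities, so by (13) we may assume that all these data are common to $\mathscr G$.

Discard the blocks with oscillation above $\varepsilon$. Their total length is at most $\delta\|f'\|_1/\varepsilon\le K\varepsilon$. Discard also the blocks with $a_I<\sqrt\varepsilon$. From now on $I$ runs over the remaining blocks. On them $a_I-2\varepsilon\le f\le a_I$. By (18) and the equivalence of norms on polynomials, also $|Q_I-a_I|\le K\varepsilon$.

The set $S\setminus\bigcup I^\circ$ consists of intervals of total length at most $K\varepsilon$ and of blocks on which $f\le\sqrt\varepsilon$. There we use the kernel estimator with bandwidth $un^{-1/(2m+1)}$. By (10), its risk on this set, multiplied by $n^\gamma$, is asymptotically at most $K(u^{m-i}+u^{-i-1/2}\varepsilon^{1/4})$. For a suitable $u$ this is $o_\varepsilon$.

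*Step 2: estimation on a block.* Divide $I$ into equal bins of length $b\asymp n^{-1/2}\log n$. A bar will denote averaging over the bins. Split the process in the proportions $1-\varepsilon$ and $\varepsilon$. Let $N$ be the count of the first part in a bin, and let $\lambda$ be its mean. With $\Lambda=(1-\varepsilon)nba_I$ we have $\Lambda/2\le\lambda\le\Lambda$. The second part yields an estimate $\tilde\lambda\in[0,\Lambda]$ with $\mathrm E(\tilde\lambda-\lambda)^2\le K'\Lambda$.

Let $U$ be uniform on $(-\frac12,\frac12)$ and $Z$ standard normal, independent of each other and of the data. By Stirling's formula, the logarithm of the ratio of the density of $N+U$ to that of $\mathcal N(\lambda,\lambda)$ is $O((1+|y|^3)\lambda^{-1/2})$ at the point $\lambda+y\sqrt\lambda$, for $|y|\le\lambda^{1/10}$. The remaining tails are exponentially small. So the squared Hellinger distance of these laws is $O(1/\Lambda)$. That of $\mathcal N(\lambda,\Lambda+\lambda-\tilde\lambda)$ and $\mathcal N(\lambda,\Lambda)$ is at most $K(\tilde\lambda-\lambda)^2/\Lambda^2$. Hence the law of

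$$N+U+(\Lambda-\tilde\lambda)^{1/2}Z$$

is within squared Hellinger distance $K'/\Lambda$ of $\mathcal N(\lambda,\Lambda)$. The sum of these bounds over all bins is $O(1/(nb^2))\to0$.

Interpolate by independent Brownian bridges and subtract $\bar Q_I$. Up to an error tending to zero in total variation, uniformly on $\mathscr G$, we now observe $\bar g$, where $g=f-Q_I$, in white noise of variance $a_I/((1-\varepsilon)n)$.

Let $B$ be the uniform density on $[0,b]$, and let $\varphi\in C_c^\infty(0,b)$ be a density. Put

$$w=\chi_I\cdot(\bar g*B^{*m}*\varphi)\in C_c^\infty(I).$$

The map $\bar g\mapsto w$ is a contraction of $L_2(I)$. Applying it to the observation and adding independent Gaussian noise of the missing covariance, we observe $w$ in white noise of the same variance.

Differences with step $b$ commute with bin averaging. So on the support of $\chi_I$, for $j\le m$ and large $n$,

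$$(\bar g*B^{*m}*\varphi)^{(j)}=A_jg^{(j)},\qquad A_jh=\overline{h*B^{*j}}*B^{*(m-j)}*\varphi .$$

Each $A_j$ is a positive operator which preserves constants, contracts every $L_p$, and averages over distances $O(b)$. Two consequences follow. First,

$$\|w^{(i)}-g^{(i)}\|_{L_1(I^\circ)}\le Kb\|g^{(i+1)}\|_{L_1(I)}=o(n^{-\gamma}).$$

Second, by (18), $\theta_I+w^{(m)}$ differs from $\chi_IA_mf^{(m)}+(1-\chi_I)\theta_I$ by at most $\varepsilon$ in $\|\cdot\|_{p,I}$. The latter function has norm at most $\|\chi_If^{(m)}\|_{p,I}+O(b)+\varepsilon|\theta_I|$ if $p<\infty$, and at most $C$ if $p=\infty$. Thus, for large $n$,

$$|\theta_I|\le\|\theta_I+w^{(m)}\|_{p,I}<c_I .$$

Estimate $w^{(i)}$ by a nearly minimax rule for the problem in (14), add $Q_I^{(i)}$, and use the result on $I^\circ$.

Let $\ell$ be $n^\gamma$ times the resulting loss on $\bigcup I^\circ$. The approximation in total variation transfers the Gaussian risk bound to $\mathrm E\min(\ell,2M)$, for any fixed $M$. To remove the truncation, take the kernel estimator with bandwidth $n^{-1/(2m+1)}$. Its normalized loss $\ell_0$ on the same set satisfies $\mathrm E\ell_0^2\le K$, since $S$ is bounded. Switch to it whenever the two estimators differ by more than $Mn^{-\gamma}$ in $L_1(\bigcup I^\circ)$. The new normalized loss is at most $\min(\ell,2M)$ if $\ell_0\le M/2$, and at most $3\ell_0$ otherwise. Letting $n\to\infty$ and then $M\to\infty$, we obtain

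$$\bar r(\mathscr G)\le(1-\varepsilon)^{-\gamma}\sum_I\delta a_I^\gamma\psi(\theta_I,c_I)+o_\varepsilon.\tag{19}$$

*Step 3: the profile.* Take any $f\in\mathscr G$ and put

$$f_1=f-\sum_I\chi_I(f-Q_I).$$

Then $f_1\ge0$, $\|f_1-f\|_1\le K\varepsilon$, and $f_1=Q_I$ on $I^\circ$. Let $c=c_I$ on $I^\circ$ and $c=|f_1^{(m)}|$ elsewhere; for $p=1$ this is a measure.

Write $X=\sum\chi_I$. By (18), $f_1^{(m)}$ equals $(1-X)f^{(m)}+\sum\chi_I\theta_I$ up to a term of $L_p$-norm at most $K\varepsilon$. For $p=\infty$ this gives $\|c\|_p\le C+K\varepsilon$. For $p<\infty$, $c$ is bounded, up to a term of norm at most $K\varepsilon$, by the function equal to $\|\chi_If^{(m)}\|_{p,I}$ on $I^\circ$ and to $(1-X)|f^{(m)}|$ elsewhere. Since $X^p+(1-X)^p\le1$, again $\|c\|_p\le C+K\varepsilon$.

Convolve $f_1$ and $c$ with a very narrow smooth density. The result is a profile. On all but an arbitrarily small part of $I^\circ$ it has $f_1^{(m)}=\theta_I$, $c=c_I$ and $f_1\ge a_I-K\varepsilon$. As $\sum\delta\psi(\theta_I,c_I)\le K\sum\delta c_I^\alpha\le K$, the right side of (19) is at most $\Phi(f_1,c)+o_\varepsilon$. ∎

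**Passing between the two models.** Let $\mathscr F\subset\mathscr B_m(L,C)$. Use a Poisson number of observations with mean $(1-\eta)n$, and return 0 if it exceeds $n$. Letting $\eta\to0$, we get

$$\limsup n^\gamma R_n(\mathscr F)\le\bar r(\mathscr F).$$

Conversely, consider priors on functions $tf$ with $f\in\mathscr F$, where $t\to1$ uniformly as $n\to\infty$. The lower limit of their Poisson Bayes risks, multiplied by $n^\gamma$, is at most $\liminf n^\gamma R_n(\mathscr F)$. To see this, observe a process of intensity $n'tf$, where $n'=(1+\eta)n$. Except with exponentially small probability it has $N\ge n$ points, which form a sample from $f$. Apply to $n$ of them a nearly minimax estimator, which may be taken bounded in $L_1$, and multiply it by $N/n'$. The resulting risk for $tf^{(i)}$ is at most $tR_n(\mathscr F)+O(n^{-1/2})$. Now let $\eta\to0$.

**Proof of Theorem 2.2.** Since $C>C_{m,p}$, shrinking and smoothing give a density $g\in C_c^\infty(0,1)$ with $\|g^{(m)}\|_p<C$. By Lemma A.2 the supremum in (6) is positive and finite. By (17), applied with this $g$, it is right continuous in $C$.

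*Upper bound.* Apply Lemma A.3 to $\mathscr W_{m,p}(C)$. Translate and rescale the resulting profile so that $f_1$ becomes a density on $[0,1]$. By (16) and the right continuity, letting $\eta\to0$ gives the upper bound.

*Lower bound.* Let $(f,c)$ be admissible in (6). For an interval $\Delta$, let $a=\inf_\Delta f$, let $\theta$ be a value of $f^{(m)}$ on $\Delta$, and let $c_\Delta=\inf_\Delta c-\operatorname{osc}_\Delta f^{(m)}$. By the continuity of $\psi$ there are finitely many disjoint intervals $\Delta$, with $a>0$ and $c_\Delta>|\theta|$, such that

$$\sum_\Delta|\Delta|\,a^\gamma\psi(\theta,c_\Delta)\ge\Phi(f,c)-\eta .$$

For each $\Delta$ choose $n_0$ and a finite prior $(\pi_v)$ in (4) whose Bayes risk is at least $n_0^{-\gamma}(\psi(\theta,c_\Delta)-\eta)$. Cut from $\Delta$ as many blocks of length $\delta=(an_0/n)^{1/(2m+1)}$ as possible. On each block $I$ add to $f$ the function $\delta^mv((x-\inf I)/\delta)$, drawing the $v$'s independently from the prior.

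The perturbation tends to zero uniformly. So the perturbed function is nonnegative for large $n$, and its mass tends to 1. Its $m$-th derivative has $\|\cdot\|_{p,I}$-norm at most $\inf_Ic$ on each block, and hence $L_p$-norm at most $\|c\|_p<C$. After normalization it lies in $\mathscr W_{m,p}(C)$.

The Poisson Bayes risk is the sum of the Bayes risks of the blocks. Replacing the known background $f$ on a block by $a$ does not increase the risk, because the missing points can be simulated. The rescaled block then carries a process of intensity $\Lambda(1+\sqrt{n_0/\Lambda}\,v)$ on $(0,1)$, where $\Lambda=na\delta\to\infty$. By the central limit theorem, under $v=0$ its likelihood ratios $l_v$ converge jointly in law to

$$\exp\Big(\sqrt{n_0}\int v\,dW-\frac{n_0}2\int v^2\Big).$$

The Bayes risk is the expectation, under $v=0$, of the continuous nonnegative function $\inf_h\sum_v\pi_vl_v\|h-v^{(i)}\|_1$ of these ratios. So its lower limit is at least the Gaussian Bayes risk. Rescaling as in (14) and summing, we get

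$$\liminf n^\gamma R_n(\mathscr W_{m,p}(C))\ge\sum_\Delta|\Delta|\,a^\gamma\big(\psi(\theta,c_\Delta)-\eta\big).$$

Let $\eta\to0$. ∎

**Proof of Theorem 2.3.** Cutting off and smoothing show that $d_m$ is approached by densities $f\in C_c^\infty$. Any such density can be dilated so that

$$\|f^{(m)}\|_1/C=\Big(\int\sqrt f\Big)\Big/L=D_m(f)/D.\tag{20}$$

Hence admissible profiles exist, and $\kappa(L,C)>0$. By Lemma A.2 and the Hölder inequality, a set $E$ contributes to $\Phi(f,c)$ at most

$$K\Big(\int_Ec\Big)^\alpha\Big(\int_E\sqrt f\Big)^{1-\alpha}.\tag{21}$$

So $\kappa(L,C)$ is finite.

*Lower bound.* Take an admissible profile and perturb it as in the preceding proof. This changes $\int\sqrt f$ by $o(1)$. Fix positive $L_2<L-\int\sqrt f$ and $C_2<C-\int c$.

Choose $n_0$ and a finite prior on $\mathscr P_m(1,1)$ with Bayes risk greater than $n_0^{-\gamma}(\kappa^*-\eta)$. We may assume that its atoms are compactly supported. Indeed, multiplying them by a wide cut-off function and by a constant slightly below 1 keeps them in the class and changes the Bayes risk arbitrarily little.

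Rescale this prior to $\mathscr P_m(L_2/N,C_2/N)$, with the real number $N$ chosen so that $n'=n_0$ in (15). Then $N\asymp n^{(m+1)/(2m+1)}$. Put $\lfloor N\rfloor$ independent copies on disjoint intervals away from the profile. Their total mass is $O(N/n)\to0$, so after normalization the whole function belongs to $\mathscr B_m(L,C)$ for large $n$. By (15), the copies add at least $(\kappa^*-\eta)C_2^\alpha L_2^{1-\alpha}-o(1)$ to the normalized Bayes risk. Hence $\liminf n^\gamma R_n\ge\kappa(L,C)$.

*Upper bound.* Fix $\varepsilon>0$ and consider the intervals $[j,j+1)$. For $f\in\mathscr B_m(L,C)$, the suprema of $f$ over them add up to at most $1+\|f'\|_1\le K$. Those with supremum at most $\eta$ carry mass at most $L\sqrt\eta$, and there are at most $K/\eta$ others. So there is $\varepsilon'>0$, independent of $f$, such that the intervals of probability below $2\varepsilon'$ carry mass at most $\varepsilon$ in total.

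Split off a pilot process of intensity $\sqrt n\,f$. Let $E$ be the union of the intervals containing at least a fraction $\varepsilon'$ of its points (empty if it has no points). There are at most $1/\varepsilon'$ of them. Except with probability $o(1/n)$, the mass outside $E$ is at most $\varepsilon$.

For $l=1,\dots,\lceil1/\varepsilon\rceil$ take a smooth $\zeta_l$ with values in $[0,1]$, equal to 1 within distance $(l-1)/\varepsilon$ of $E$ and to 0 beyond distance $l/\varepsilon$. Its derivatives of orders $1,\dots,m$ can be bounded by $K\varepsilon$. For some $l$, the integral of $\sqrt f$ over $\{0<\zeta_l<1\}$ is at most $\varepsilon L$. Then

$$\zeta_lf\in\mathscr P_m(L_1,C_1),\qquad(1-\zeta_l)f\in\mathscr P_m(L_2,C_2),$$

where the four parameters are positive multiples of $\varepsilon$ with $L_1+L_2\le L+K\varepsilon$ and $C_1+C_2\le C+K\varepsilon$.

Thinning provides a Poisson process for each of these two functions. By (15), the $i$-th derivative of the second can be estimated with normalized risk at most $\kappa^*C_2^\alpha L_2^{1-\alpha}+o(1)$. For the first, translate the components of $\{\zeta_l>0\}$ so that they lie side by side in a fixed compact interval $S$, depending on $\varepsilon$ only. The translated function belongs to the class $\mathscr G(L_1,C_1)$ of members of $\mathscr P_m(L_1,C_1)$ which vanish outside $S$ and have mass in $[1-\varepsilon,1]$. Use a nearly minimax estimator for that class, and translate back.

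Form the sum of the two estimators for each of the finitely many choices of $l,L_1,C_1,L_2,C_2$ with $\mathscr G(L_1,C_1)$ nonempty. Include the zero estimator to cover a failure of the pilot. Then (13) gives

$$\bar r(\mathscr B_m(L,C))\le\max\big\{\bar r(\mathscr G(L_1,C_1))+\kappa^*C_2^\alpha L_2^{1-\alpha}\big\}.$$

Apply Lemma A.3 with $\eta\le\varepsilon$ so small that $\int\sqrt{f_1}\le L_1+\varepsilon$, and normalize $f_1$. We obtain

$$\bar r(\mathscr B_m(L,C))\le(1+K\varepsilon)\,\kappa(L+K\varepsilon,C+K\varepsilon)+\varepsilon .$$

*Right continuity.* It remains to show that $\kappa^+=\lim_{\varepsilon\downarrow0}\kappa(L+\varepsilon,C+\varepsilon)$ does not exceed $\kappa(L,C)$. Take profiles $(f_j,c_j)$, admissible for $(L+1/j,C+1/j)$, whose values in (8) tend to $\kappa^+$. We pass to subsequences freely.

If the limits of $\int\sqrt{f_j}$ and $\int c_j$ are not $L$ and $C$, an arbitrarily small dilation makes the profiles admissible for $(L,C)$ when $j$ is large, and we are done. So assume that the limits are $L$ and $C$. Then $\Phi(f_j,c_j)\to\kappa^+>0$.

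The ratio

$$\Theta(f,c)=\Big(\int c\Big)\Big(\int\sqrt f\Big)^{2m}\Big(\int f\Big)^{-m-1}$$

is invariant under the rescalings in (16). For every small $t$ we shall find $g_j$ such that the mixture in (17) has $\limsup_j\Theta<CL^{2m}$, while the three integrals change by $O(t)$. For large $j$, a rescaling by factors $1+O(t)$ then makes the mixture admissible for $(L,C)$. This gives $\kappa(L,C)\ge(1-O(t))\kappa^+$, as required. There are three cases.

(a) If $\int(c_j-|f_j^{(m)}|)$ stays bounded away from zero, take $g_j=f_j$.

(b) Suppose that $\int_{\{f_j<\eta_j\}}\sqrt{f_j}\ge\delta>0$ for some $\eta_j\to0$. At most $K/\varepsilon^2$ unit intervals have $\sup f_j>\varepsilon^2$. Let $\zeta_j$ be a cut-off function as above, equal to 1 on them and to 0 beyond distance $1/\varepsilon$, and take $g_j=\zeta_jf_j$. The mass falls by at most $Kt\varepsilon$, and $\int c$ grows by at most $Kt\varepsilon$. The support of $\zeta_j$ has bounded measure, so $\int\sqrt f$ falls by at least $t(\delta-o(1))/2$. It suffices to take $\varepsilon$ small relative to $\delta$.

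(c) In the remaining case $\int(c_j-|f_j^{(m)}|)\to0$, and $\limsup_j\int_{\{f_j\le\eta\}}\sqrt{f_j}\to0$ as $\eta\to0$. By (21), the set $\{f_j\le\eta_1\}$ contributes less than $\kappa^+/4$ to $\Phi$ for small $\eta_1$ and large $j$. Its complement has measure at most $1/\eta_1$, so the same is true of $\{f_j>\eta_1,\ |f_j^{(m)}|\le\eta_2\}$ for small $\eta_2$. Since $f_j\le K$, (21) now yields $\eta>0$ such that the open set

$$E_j=\{f_j>\eta,\ |f_j^{(m)}|>\eta\}$$

has measure at least $\eta$ for large $j$.

Take a grid of a small fixed mesh $\delta\le1$. The cells on which $f_j$ oscillates by more than $\eta/2$ have total length at most $K\delta/\eta\le\eta/2$. On the other cells meeting $E_j$ we have $f_j\ge\eta/2$, so their total length is at most $2/\eta$. One of them, $I$, therefore has $|I\cap E_j|\ge\eta^2\delta/4$.

Choose $m+3$ smooth functions with values in $[0,1]$, supported in $E_j$ and in disjoint subintervals of $I$, each with integral at least a fixed $\eta'>0$. Some linear combination $h$ of them, with largest coefficient of modulus 1, is orthogonal to $1,x,\dots,x^m$ and to $\operatorname{sgn}f_j^{(m)}$. Thus $h=v^{(m)}$, where $v\in C_c^\infty(I)$, $\int v=0$ and $|v|\le1$. The function $v^{(m-1)}$ is 1-Lipschitz and oscillates by at least $\eta'$. By the Arzelà–Ascoli theorem, $\|v\|_2$ is bounded below uniformly in $j$.

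Both functions $g_j=f_j\pm\eta v/2$ are densities with $\|g_j^{(m)}\|_1=\|f_j^{(m)}\|_1$. So mixing preserves the mass and does not increase $\int c$. By the strict concavity of the square root, for one of the signs it lowers $\int\sqrt f$ by at least a fixed positive multiple of $t^2$. ∎

**Proof of Corollary 2.4.** The upper bound follows from (15) and Theorem 2.3. For the lower bound, insert in (8) a density satisfying (20), with $c=|f^{(m)}|$, and let $D_m(f)\to d_m$. ∎

**Proof of Theorem 2.5.** Call $\limsup n^\gamma R_n(\mathscr F)$ the constant of $\mathscr F$ (zero if $\mathscr F$ is empty). Make a countable list of classes, for all $m>i$, as follows. Include $\mathscr B_m(L,C)$ for rational $L,C$. For rational $C$, include $\mathscr W_{m,p}(C)$ whenever $p$ is rational, infinite, or a discontinuity point of the constant as a function of $p$. That function is monotone, so it has countably many discontinuities.

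Every class in Theorems 2.2 and 2.3 is contained in a listed class of the same order whose constant is arbitrarily close to its own. To see this, first increase the bounds to nearby rationals, using the right continuity proved above. Then, if necessary, decrease $p$ to a nearby rational.

Fix $J$. From all but a small fraction of the sample, compute nearly minimax estimators for the first $J$ listed classes. Select among them by Theorem 2.1, using the rest of the sample. If the fraction and then $\varepsilon$ are small enough, there is $n_J$ such that, for $n\ge n_J$, the normalized maximal risk on each of these $J$ classes exceeds its constant by at most $1/J$. Take $n_J$ increasing, and use the $J$-th procedure when $n_J\le n<n_{J+1}$. Theorems 2.2 and 2.3 complete the proof. ∎

**Proof of Proposition 3.1.** For a kernel $k$ of order $m$, let $k^\sharp$ be the compactly supported function whose $m$-th derivative is $k$ minus the unit mass at 0. With $k_h=h^{-1}k(\cdot/h)$ we have

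$$k_h*f-f=h^m(k^\sharp)_h*f^{(m)}.$$

Put $\beta=\|k^\sharp\|_1$, $\sigma=\|k\|_2$, $\sigma_1=\sqrt{2/\pi}\,\sigma$ and $H=\inf_k(\beta+\sigma_1)$. The Fourier transform satisfies $|1-\hat k(y)|\le\beta|y|^m$, whence $\sigma^2\ge\beta^{-1/m}/K$. Thus $H>0$, and for kernels with $\beta+\sigma_1\le H+1$ both $\beta$ and $\sigma$ lie between positive constants depending only on $m$.

We first show that $\psi^*=\sup_{|\theta|<1}\psi(\theta,1)$ is smaller than $H$. Take such a kernel. In (4), with $c=1$, it is equivalent to estimate $u=v+\theta x^m/m!$, and the observation can be extended beyond $(0,1)$ by simulation. Let $T$ and $T'$ be the kernel estimators with bandwidths $n^{-1/(2m+1)}$ and one eighth of it. Then $n^\gamma(T-u)=b(x)+\sigma Z(x)$, where $Z(x)$ is standard normal and $\int_0^1|b|\le\beta+o(1)$. Put $G=\int_0^1\min(|b|,\sigma)$. With probability above $0.15$, $Z(x)$ exceeds 1 in modulus and has the sign opposite to $b(x)$. Hence, on $(0,1)$,

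$$n^\gamma\mathrm E\|T-u\|_1\le\beta+\sigma_1-0.3\,G+o(1).$$

Choose $M\ge\sigma$, depending only on $m$, such that $\mathrm E(\sqrt8\sigma|Z|-M)_+\le\beta/8$. Let $T''(x)$ be the point nearest to $T(x)$ in the interval $T'(x)\pm Mn^{-\gamma}$. Then

$$|T''-u|\le\min(|T-u|,2Mn^{-\gamma})+(|T'-u|-Mn^{-\gamma})_+ ,$$

and therefore

$$n^\gamma\mathrm E\|T''-u\|_1\le\sigma_1+(2M/\sigma)G+\beta/4+o(1).$$

Define $t$ by $2Mt/\sigma=0.3(1-t)$. The estimator $(1-t)T+tT''$ has normalized risk at most $\beta+\sigma_1-3t\beta/4+o(1)$. Here $t\beta$ is bounded below in terms of $m$. Since $\psi=\lim\rho_n$, it follows that $\psi^*<H$.

Now let $(f,c)$ be admissible in (6). By homogeneity and the Hölder inequality,

$$\Phi(f,c)\le\psi^*C^\alpha\Big(\int\sqrt f\Big)^{1-\alpha}.$$

Shrink $f$ slightly and replace it by the spline $\bar f*B^{*(m-1)}$, in the notation of Lemma A.3, with narrow bins. This replacement does not increase $\|f^{(m)}\|_1$. Between two knots add a multiple of a very narrow B-spline of degree $m-1$, and normalize. In this way we get $f_2\in\mathscr W_{m,1}(C)$ such that $f_2^{(m)}$ is a finite sum of point masses, while $\|f_2^{(m)}\|_1$ and $\int\sqrt{f_2}$ are arbitrarily close to $C$ and $\int\sqrt f$.

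Let $f_n$ be as in the proposition, with any kernel of order $m$. At $f_2$ its bias vanishes outside $O(h)$-neighbourhoods of the knots. For small $h$ its norm is exactly $h^m\beta\|f_2^{(m)}\|_1$. Use Jensen's inequality on these neighbourhoods, and the central limit theorem with Fatou's lemma elsewhere. This gives

$$\mathrm E\|f_n-f_2\|_1\ge h^m\beta\|f_2^{(m)}\|_1+(1-o(1))\,\sigma_1(nh)^{-1/2}\int\sqrt{f_2}.$$

The infimum defining $H$ includes all dilations of $k$, so the right side is at least

$$(1-o(1))\,H\,\|f_2^{(m)}\|_1^\alpha\Big(\int\sqrt{f_2}\Big)^{1-\alpha}n^{-\gamma}.$$

Taking the supremum over profiles and using Theorem 2.2, we obtain the assertion with $\lambda_m=H/\psi^*$. ∎
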